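# FOR FIXED PARAMETERS, CROSSOVER AND DUPLICATE-BASED TIE-BREAKING SAVE Θ(M√ln M) EVALUATIONS IN EVOLUTIONARY NEURAL ARCHITECTURE SEARCH ON MCC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Crossover and duplicate-based tie-breaking have been proposed for accelerating evolutionary neural architecture search (ENAS) on the multiclass classification benchmark MCC. However, only upper bounds are known for them, so their benefit has remained undetermined. We determine it as the number of classes $M$ grows, for fixed population sizes $\mu\ge2$ and $\lambda$, fixed problem parameter $r$, mutation probability $c/(M-1)$ with fixed $c$, and bounded random initial block counts. Specifically, we find the first two terms of the expected runtime, which have orders $M\ln M$ and $M\sqrt{\ln M}$. Crossover and the duplicate-based rule leave the first term unchanged, and each strictly reduces the second. We then prove that no rule based on the same cell-wise information improves on the duplicate-based rule in either term. In contrast, a rule that looks at spare blocks reduces the leading term by a factor between $4/3$ and $2$, even without crossover. This is optimal among all selection mechanisms and cell-wise crossovers with the same initialization and mutation.

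## 1 INTRODUCTION

ENAS designs neural networks by mutating, recombining and selecting architectures. To analyze its runtime, Lv et al. (2025) introduced the benchmark MCC, which has $M$ classes and a size parameter $r$. For fixed $r$, their bounds show that (1+1)-ENAS needs $\Theta(M\ln M)$ evaluations.

Anonymous (2027) extended the analysis to three variants of (μ+λ)-ENAS: mutation only, crossover with uniform tie-breaking, and crossover with duplicate-based tie-breaking. Duplicates are identified by the *outer encoding*, which lists the contributions of the cells. For fixed $r,\mu,\lambda$, that work gives $O(M\ln M)$ for the first variant and $O(M^3\ln M)$ for the third. Its bound for the second requires growing $\lambda$. The bounds contain the factors $e^c/c$ and $e^c/c^2$, which suggest $c=1$ without crossover and $c=2$ with it. Lower bounds that would make the variants comparable are left open.

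Sharper results are known for bit strings. On ONEMAX, Sudholt (2017) proved that crossover with duplicate-based tie-breaking gains a factor of $1+c$, and gave a matching lower bound for a greedy (2+1) algorithm. Uniform tie-breaking also gains a constant factor (Corus & Oliveto, 2018), and tight bounds are known for two parents (Oliveto et al., 2022). On LEADINGONES, a diversity-based rule gains a constant factor where the uniform rule does not (Cerf & Lengler, 2024).

Unlike a correct bit, however, an optimal cell can collect redundant blocks, after which a single mutation no longer damages it. We therefore ask: (1) how much do crossover and the duplicate-based rule save on MCC, and (2) how much could any tie-breaking rule save? For fixed $r,\mu\ge2$, fixed $\lambda$ and $c$, and the bounded initialization of Lv et al. (2025), our contributions are as follows.

1. We determine the expected runtimes of all three variants up to $o(M\sqrt{\ln M})$ (Theorem 1). They are strictly ordered, with gaps of order $M\sqrt{\ln M}$. The factor $e^c$ does not occur.
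2. We prove that, up to the same error, the duplicate-based rule is optimal for the crossover-based algorithm among all rules that see only fitness and outer encodings (Theorem 2).
3. We prove a lower bound of $(9/2-o(1))M\ln M/c$ for arbitrary selection and cell-wise crossover, and construct a tie-breaking rule that attains it (Theorem 3).

Several ideas come from earlier work. That crossover can rescue an improvement accompanied by a loss is due to Sudholt (2017). Reducing a population to a sequence of fixations is standard in population genetics (Kimura, 1968; McCandlish & Stoltzfus, 2014). Principal eigenvectors were used on neutral networks by van Nimwegen et al. (1999) and on plateaus by Antipov & Doerr (2021).

## 2 PRELIMINARIES

This section recalls the problem and the algorithms.

### 2.1 MULTICLASS CLASSIFICATION PROBLEM

An architecture $x$ has $M-1$ cells $x_m\in\mathbb N_0^3$. A cell $z=(z_A,z_B,z_C)$ lists its numbers of blocks of three types. Its *deficit* $d(z)=(d_1(z),d_2(z))$ is given by

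$$d_1(z)=\max\{2r-z_B-z_C,\,0\},\qquad d_2(z)=\max\{2r-z_A-\min\{z_B,r\},\,0\}.$$

The outer encoding of $x$ lists the pairs $(2r-d_1,\,2r-d_2)$ of its cells. For all other purposes, the penalty $\epsilon=\max\{0,\min\{z_B-r,\,r-z_C\}\}$ is added to $d_2$ in the last cell.

By the fitness formula of Lv et al. (2025, Lemma 3.2 and Section 3.3), one architecture is fitter than another exactly when its total deficit $\sum_m d(x_m)$ is lexicographically smaller. A cell or architecture is *optimal* if its deficit is zero.

### 2.2 (μ+λ)-ENAS

Each generation creates $\lambda$ offspring. For each of them, two parents are drawn independently and uniformly. With probability $p_c$, uniform crossover takes each cell from a random one of the two. Otherwise, a random one of the two is copied.

Each position is then *hit* by a mutation independently with probability $p=c/(M-1)$. A mutation adds a block of a given type with probability $1/9$, deletes one with probability $1/9$, and changes one given type into another with probability $1/18$. Impossible operations do nothing. The probability $q(z,y)$ of turning $z$ into $y\ne z$ is thus symmetric. A mutation is *beneficial*, *neutral* or *harmful* if it lexicographically lowers, preserves or raises the deficit.

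The best $\mu$ of the $\mu+\lambda$ candidates survive. The *uniform rule* breaks ties at random. The *duplicate-based rule* admits tied candidates one by one, each time choosing at random among those whose outer encoding has been admitted least often. The three variants are:

- **mut**: $p_c=0$ and the uniform rule;
- **uni**: $p_c=1/2$ and the uniform rule;
- **dup**: $p_c=1/2$ and the duplicate-based rule.

The runtime $T$ is the number of evaluations until an optimum is found.

**Assumption 1.** *The parameters $r\ge2$, $\mu\ge2$, $\lambda\ge1$, $c>0$ and $n_0\ge r$ are fixed, and $M\to\infty$. The initial block counts are independent and uniform on $[1..n_0]$.*

This is the initialization of Lv et al. (2025), whose lower bound takes $n_0=r$. Anonymous (2027) states the range $[0..rM/2]$, but does not use it in the proofs. Our theorems do not cover that range. Under it, each cell but the last is non-optimal with probability $(2+o(1))/M$, so an initial individual is already optimal with probability $e^{-2}+o(1)$.

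## 3 RUNTIME ANALYSIS OF (μ+λ)-ENAS

This section outlines the analysis, defines the constants, and states the result for the three variants.

### 3.1 ANALYSIS OUTLINE

Let $\nu=1/(\mu+\lambda)$ and $\theta=\mu/(\mu+\lambda-1)$. We measure time $t$ in units of $1/p$ evaluations. The analysis has four steps.

**Step 1: Cycle decomposition.** After a short initial phase, the population returns to $\mu$ identical individuals every $O(1)$ generations in expectation. Between returns, a beneficial mutation takes over with probability close to $1$, and a neutral one with probability close to $\nu$.

**Step 2: Diffusion of optimal cells.** Optimal cells perform random walks and gather redundant blocks. We show that the expected number of harmful mutations per offspring at time $t$ is asymptotically

$$\delta(t)=\frac{c\gamma}{\sqrt{\nu t}},\qquad \gamma=\frac{\omega_2}{3\sqrt{2\pi}\,\omega_3}\approx0.403,$$

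where $\omega_2=\frac14-\frac{\arcsin(1/3)}{2\pi}$ and $\omega_3=\frac18-\frac{3\arcsin(1/4)}{4\pi}$.

**Step 3: Exchanges.** The variants differ when an offspring gains in one cell and loses equally in another. The following chain describes the outcome.

**Definition 1 (Exchange Chain).** *Run the algorithm without mutation on two-bit strings. The fitness is the number of ones, and each string is its own outer encoding. Start with a selection among one copy of $10$ and $\mu+\lambda-1$ copies of $01$. Let $\sigma$ be the probability that eventually all first bits are $1$.*

**Lemma 1.** $\nu=\sigma_{\rm mut}<\sigma_{\rm uni}<\sigma_{\rm dup}=1$.

**Step 4: The slowest cells.** Let $V(z)$ be the probability that a mutation of $z$ is beneficial, and let

$$Lf(z)=\sum_{y:\,d(y)=d(z)}q(z,y)\big(f(y)-f(z)\big),\qquad H=V-\nu L.$$

These definitions refer to cells other than the last. Let $\mathcal D_j$ be the set of such cells with deficit $(0,j)$. The operator $-H$ describes a cell that moves neutrally until it is improved. Let $\Lambda$ be the bottom of the spectrum of the bounded self-adjoint operator $H$ on $\ell^2(\mathcal D_1)$. It depends only on $r$ and $\mu+\lambda$.

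**Lemma 2.** *We have $1/9<\Lambda<1/6$ and $\Lambda\le(1+2\nu)/9$. Moreover, $\Lambda$ is an isolated simple eigenvalue with a positive unit eigenvector $\varphi$.*

Put $v=\langle\varphi,V\varphi\rangle$, so that $1/9<v\le\Lambda$. Our potential function is $\varphi$, corrected to first order in $\delta(t)$.

### 3.2 ANALYSIS RESULT

Define

$$\mathcal T(\sigma)=\frac{M\ln M}{c\Lambda}+\frac{2\gamma\sqrt{\mu+\lambda}}{\Lambda^{3/2}}\Big(\theta(\Lambda-v)+(1-\sigma)v\Big)M\sqrt{\ln M}.$$

**Theorem 1.** *Under Assumption 1, each of mut, uni and dup satisfies*

$$\mathbb E[T]=\mathcal T(\sigma)+o\big(M\sqrt{\ln M}\big)$$

*on MCC, with its own value of $\sigma$. In particular, $\mathbb E[T_{\rm mut}]-\mathbb E[T_{\rm uni}]$ and $\mathbb E[T_{\rm uni}]-\mathbb E[T_{\rm dup}]$ are positive for large $M$, and both are $\Theta(M\sqrt{\ln M})$.*

The proof is in Appendix A.4. The theorem has three consequences.

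First, crossover helps even under uniform tie-breaking, and the duplicate-based rule helps further. Both relative gains vanish like $1/\sqrt{\ln M}$, in contrast to ONEMAX.

Second, no constant $c$ is optimal. Of two constants, the larger is faster for all sufficiently large $M$.

Third, population size does affect the leading term. The constant $1/\Lambda$ lies in $(6,9)$ and tends to $9$ as $\mu+\lambda$ grows.

## 4 THE LIMITS OF TIE-BREAKING IN ENAS

This section determines how much another tie-breaking rule could gain.

### 4.1 OUTER RULES AND THE SPARE-BLOCK RULE

The *kind* of a candidate consists of its fitness and its outer encoding.

**Definition 2 (Outer Rule).** *A tie-breaking rule is an outer rule if it decides from the kinds of the candidates, possibly at random, how many of each kind survive, and then chooses the survivors within each kind uniformly.*

Both rules of Section 2.2 are outer rules. So is maximizing any diversity measure of the outer encodings, with remaining ties broken at random.

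The next rule looks inside the cells. A block is *spare* if deleting it preserves the deficit of its cell. The rule keeps spare blocks because a modification can turn them into missing A-type blocks.

**Definition 3 (Spare-Block Rule).** *For a non-optimal cell $z$ other than the last, let $d_3(z)$ be the number of types among B and C of which $z$ has no spare block. For all other cells, let $d_3=0$. Among equally fit candidates, prefer a smaller $\sum_m d_3(x_m)$, and break remaining ties uniformly.*

### 4.2 ANALYSIS RESULT

**Theorem 2.** *Under Assumption 1, (μ+λ)-ENAS with $p_c=1/2$ and any outer rule satisfies*

$$\mathcal T(1)-o\big(M\sqrt{\ln M}\big)\le\mathbb E[T]\le\mathcal T(0)+o\big(M\sqrt{\ln M}\big).$$

By Theorem 1, the duplicate-based rule attains this lower bound.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) Suppose that an algorithm creates each offspring by taking every cell from the same position of some earlier individual, and then mutating as in Section 2.2. Then $\mathbb E[T]\ge(9/2-o(1))M\ln M/c$.*

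*(b) With the spare-block rule and $p_c\in\{0,1/2\}$, (μ+λ)-ENAS satisfies $\mathbb E[T]=(9/2+o(1))M\ln M/c$.*

The spare-block rule is therefore asymptotically faster than every algorithm in Theorem 2 by the factor $2/(9\Lambda)\in(4/3,2)$. The proofs are in Appendices A.4 and A.5.

## 5 CONCLUSION

For fixed parameters and bounded random initialization, we have determined two terms of the runtime of three ENAS variants on MCC. Crossover helps by repairing damage that accompanies an improvement, and redundant blocks make such damage increasingly rare. As a result, diversity of outer encodings affects only the second term, whereas keeping spare blocks improves the first. The results are asymptotic and make no quantitative prediction for the range $M\le24$ tested by Anonymous (2027). We have not treated growing $r$, $c$ or population sizes.

## A APPENDIX

Constants may depend on the parameters of Assumption 1. A quantity is *negligible* if it is $(\ln M)^{-\omega(1)}$, and *w.h.p.* means with negligible failure probability. We let the algorithm continue after it finds an optimum.

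Appendices A.2 and A.3 apply to all algorithms of Theorems 1, 2 and 3(b). For the spare-block rule, we append $d_3$ to the deficit and read "fitness", "beneficial", "neutral" and "harmful" with respect to these triples. With this convention, the spare-block rule becomes the uniform rule.

Let $\ell(z)\in[0..\ell^*]$ be the lexicographic rank of $d(z)$ among the finitely many possible deficits. Optimal cells have rank $0$.

### A.1 THE CONSTANTS

**Proof of Lemma 1.** For mut, the frequency of $10$ is a martingale with initial mean $\nu$. For dup, both strings are kept until $11$ appears, and then $11$ takes over.

For uni, the first selection can discard $10$, so $\sigma<1$. Let $Y$ be the frequency of $10$ until $11$ appears, and let $Y=1$ from then on. The string $00$ never survives. Before $11$ appears, the expected fraction of candidates with first bit $1$ equals $Y$.

Condition on which offspring equal $10$, equal $01$, or lie in $\{00,11\}$. Let $j$ be the size of the last group, whose members are independently $11$ with probability $1/2$. Let $u$ be the frequency of $10$ among the other candidates. The next value of $Y$ has conditional mean $1-2^{-j}(1-u)$.

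If $j=0$, this equals the fraction of candidates with first bit $1$. If $j\ge1$, then $0<u<1$, and it exceeds $\max\{u,1/2\}$, which bounds the conditional mean of that fraction. Hence $Y$ is a submartingale with initial mean $\nu$ and positive drift whenever $0<Y<1$. This gives $\sigma>\nu$. □

**Proof of Lemma 2.** For $1\le j\le r$, the coordinates $(z_B,z_C)$ identify $\mathcal D_j$ with $\{z_B+z_C\ge2r\}$, because $z_A=2r-j-\min\{z_B,r\}$. The only neutral or beneficial operation that consumes an A-type block is A→B with $z_B<r$, and then $z_A\ge1$. Thus $L$ and $V$ are the same on $\mathcal D_1,\dots,\mathcal D_r$. Each of $z_B,z_C$ can be increased by a neutral move, so these sets are connected.

Consider a non-optimal cell. If $d_1>0$ or $z_B<r$, two of the additions are beneficial, so $V\ge2/9$. Otherwise, the beneficial operations are adding an A-type block and turning a spare block into one. Then $18V$ equals $2$ plus the number of types among B and C with a spare block. Consequently, with $S=\{z\in\mathcal D_1:z_B+z_C=2r,\ z_B\ge r\}$,

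$$V=\tfrac19\text{ on }S\text{ and its copies in }\mathcal D_2,\dots,\mathcal D_r,\qquad V\ge\tfrac16\text{ on all other non-optimal cells.}\tag{1}$$

For $k\ge0$, the shell $\{z\in\mathcal D_1:z_B+z_C=2r+k,\ z_B\ge r\}$ has $r+1+k$ cells. Each has two edges of weight $1/9$ to the next shell. For $k\ge1$, two cells of the shell have $V=3/18$, the others have $V=4/18$, and a single edge of weight $1/18$ leads to $\{z_B<r\}$.

Let $f=2^{-k}$ on shell $k$, and $f=0$ on $\{z_B<r\}$. Since $\nu\le1/3$,

$$
\begin{aligned}
18\Big(\langle f,Hf\rangle-\tfrac16\|f\|^2\Big)&=-(r+1)+\sum_{k\ge1}\frac{r-1+k+\nu}{4^k}+\nu\sum_{k\ge0}\frac{r+1+k}{4^k}\\
&\le-\frac{2(r+1)}9+\frac1{27}<0.
\end{aligned}
$$

So $\Lambda<1/6$. Testing with the indicator of $S$ gives $\Lambda\le(1+2\nu)/9$.

By (1), $H$ is a finite-rank perturbation of an operator bounded below by $1/6$. Hence $\Lambda$ is an isolated eigenvalue. The absolute value of a minimizer of the Rayleigh quotient is again a minimizer, so connectivity gives positivity and simplicity. Finally, $\Lambda\ge\langle\varphi,V\varphi\rangle>1/9$. □

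### A.2 CYCLES

A population is *settled* if its members have equal deficits at every position and, when the last cell is optimal, are identical. Cycle $0$ starts at initialization. A cycle ends with its first generation that produces a settled population, and then the next cycle starts.

For $k\ge1$, let $x^k$ be a member of the population at the start of cycle $k$. Put

$$\rho_k=p\,\big(1+\text{number of non-optimal cells of }x^k\big).$$

All estimates for a cycle are conditional on the past. By elitism, the deficit at a position can rise during a cycle $k\ge1$ only if that position and another, non-optimal one are both hit.

**Lemma 3.** *Let $Q$ be the number of generations plus the number of mutations in a cycle. There is a constant $a>0$ such that, for $0\le i\le3$ and any positions $m_1,\dots,m_i$, with repetitions allowed,*

$$\mathbb E\big[e^{aQ};\ i\text{ distinct mutations of the cycle hit }m_1,\dots,m_i\big]=O(p^i).$$

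**Proof.** We first show that any population becomes settled within $O(1)$ mutation-free generations with probability $\Omega(1)$. In any generation, all offspring are unmutated copies of a prescribed member with probability $\Omega(1)$. Copying a best member for $\mu$ generations makes all fitness values equal.

Suppose that $p_c=1/2$ and two members now differ in the deficit at some position. The change in total deficit under their crossover is symmetric, and it is nonzero with probability at least $1/2$. So the child is strictly better with probability at least $1/4$. Creating one such child and copying it for $\mu$ generations settles the population.

In every other case, either the population is settled or survivors are chosen uniformly. In the latter situation, copies of one member take over within $\mu$ generations with probability $\Omega(1)$.

Now fix the offspring in which the $i$ mutations occur, and let $g$ be the last of their generations. These mutations occur with probability $p^i$. Conditioning on them affects at most $i$ generations, so the cycle length still has a geometric tail. The number of other mutations per generation is binomial with mean at most $\lambda c$. Hence $\mathbb E e^{2aQ}=O(1)$ for small $a$, also under this conditioning.

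By Cauchy–Schwarz, the conditional expectation of $e^{aQ}$ on the event that the cycle reaches generation $g$ is $O(e^{-\Omega(g)})$. Summing over the at most $(\lambda g)^i$ choices of offspring, and over $g$, proves the claim. □

Let $\tau_k$ be $p$ times the conditional expected number of evaluations in cycle $k$, and let $t_k=\sum_{j<k}\tau_j$. Then $\tau_k=\Theta(p)$, and $t_{k+1}$ is known at the start of cycle $k$. Put

$$k_0=\lceil M(\ln M)^{0.1}\rceil,\qquad k_1=\lceil M(\ln M)^{0.45}\rceil,\qquad k_2=\lceil M\ln^2M\rceil.$$

**Lemma 4.** *From any population, the expected number of cycles until an optimum is found is $O(M\ln M)$. There is a negligible $\bar\rho$ such that w.h.p., for all $k\in[2k_0..k_2]$, we have $\rho_k\le\bar\rho$ and the last cell of $x^k$ is optimal.*

**Proof.** Let $\Delta_1,\Delta_2$ be the totals of $d_1,d_2$ in $x^k$. There are $\Theta(\Delta_i)$ cells with $d_i>0$. Adding a C-type block lowers a positive $d_1$. Adding an A-type block, or applying B→C if $\epsilon>0$, lowers a positive $d_2$ and preserves $d_1$. With probability $\Omega(p)$, a given such mutation is the only one in the cycle, and then it is retained.

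The total $\Delta_1$ never rises. The total $\Delta_2$ rises only if a cell with $d_1>0$ is hit, and then by $O(Q)$. By Lemma 3, the values after the cycle satisfy

$$\mathbb E\Delta_1'\le(1-\Omega(p))\Delta_1,\qquad \mathbb E\Delta_2'\le(1-\Omega(p))\Delta_2+O(p)\Delta_1.$$

For a large constant $C$, the potential $C\Delta_1+\Delta_2=O(M)$ therefore shrinks in expectation by a factor $1-\Omega(p)$ per cycle. Multiplicative drift (Doerr et al., 2012) gives the first claim. By the maximal inequality for supermartingales, w.h.p. $\rho_k\le\bar\rho=\exp(-\Omega((\ln M)^{0.1}))$ for all $k\ge k_0$.

While this bound holds, the rank of the last cell rises with probability $O(p\bar\rho)$ per cycle. If positive, it falls with probability $\Omega(p)$. Its expectation is thus negligible after $k_0$ further cycles. A union bound excludes a later rise up to cycle $k_2$. □

Next, consider a cycle from $x=x^k$ to $x'=x^{k+1}$, where the last cell of $x$ is optimal. We drop the index $k$. Sums over positions from now on omit the last position. Let $\xi(z)$ be the probability that a mutation of $z$ is harmful, and put

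$$h=p\sum_{m:\,x_m\in\mathcal D_0}\xi(x_m),\qquad h'=p\,|\{m:x_m\in\mathcal E\}|,$$

where

$$\mathcal D_0=\{z_A\ge r,\ z_A+z_B\ge2r,\ z_B+z_C\ge2r\},\qquad \mathcal E=\{z\in\mathcal D_0:\min\{z_A+z_B,\,z_B+z_C\}=2r\}.$$

On $\mathcal D_0\setminus\mathcal E$, a mutation is harmful exactly when it removes an A-type block from a cell with $z_A=r$. Hence $\xi=\frac29\mathbf 1\{z_A=r\}$ there, and the resulting cell lies in $\mathcal D_1$.

**Lemma 5.** *For $m\le M-2$ and $z=x_m$, there are numbers $a_y$ with*

$$\sum_{y\ne z}\big|\Pr(x'_m=y)-\tau q(z,y)a_y\big|=O(p\rho)$$

*and the following properties.*

1. *If $z\to y$ is harmful, then $a_y=0$.*
2. *If it is neutral, then $a_y=\nu_h$, where*
$$\nu_h=e^{-h}\,\mathbb E\frac1{\mu+1+\mathrm{Bin}(\lambda-1,e^{-h})}=\nu(1-\theta h)+O(h^2).$$
3. *If it is beneficial, then $e^{-h}\le a_y\le1$. For mut, uni and dup, if $d_1(z)=0$, then $a_y=1-(1-\sigma)h+O(h^2+h')$.*

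**Proof.** Two hits at $m$ have probability $O(p^2)$. Up to this error, we may sum over the offspring that receives the mutation $z\to y$, which we call *marked*. An offspring is counted with weight $p\,q(z,y)$ times the probability that the cycle reaches its generation. These weights sum to $\tau q(z,y)$. It remains to find the conditional probability that $y$ takes over.

Call any other mutation *irregular* if it hits $m$, the last position, a non-optimal position of $x$, or a position already hit in the cycle. By Lemma 3, runs with an irregular mutation contribute $O(p\rho+Mp^3)=O(p\rho)$ in total. So we may assume that none precedes the marked generation, and suppress them from then on.

Every unmarked mutation now acts on an optimal cell of $x$. Call an offspring *harmed* if one of its unmarked mutations is harmful. This event does not depend on its parents or on the crossover. The offspring of the marked generation are harmed independently with probability $1-e^{-h}$, up to a total variation error of $O(p)$ times one plus the number of earlier hits. By Lemma 3, this error contributes $O(p^2)$ in total. All harmed offspring of earlier generations have been discarded.

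*Harmful mutation.* The marked offspring is worse than all parents and is discarded.

*Neutral mutation.* In every generation, the parents and the unharmed offspring are of one kind, and the survivors form a uniform sample of them. After the marked generation, the frequency of $y$ has mean $\nu_h$. Later, each unharmed offspring inherits $y$ with probability equal to the current frequency. The frequency is therefore a martingale, and it ends in $\{0,1\}$. Expanding $\nu_h$ at $h=0$ gives the stated formula.

*Beneficial mutation.* If the marked offspring is unharmed, it is better than every individual without $y$, so $y$ takes over. This gives the general bounds.

Now let $d_1(z)=0$ for mut, uni or dup, so that the gain is $(0,1)$. With probability $h+O(h^2+h')$, the marked offspring has exactly one harmful mutation, and it hits a cell outside $\mathcal E$. The loss then equals the gain. A further harmful mutation in the remaining cycle has conditional probability $O(h)$. Without one, the two positions follow the exchange chain. Hence $a_y=1-h+h\sigma+O(h^2+h')$. □

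The next lemma bounds the weight of newly damaged cells.

**Lemma 6.** *Let $K\ge1$, and let $0\le f=O(1)$ vanish on optimal cells. Put $\chi=p\sum_{m:\,x_m\in\mathcal D_0}\sum_yq(x_m,y)f(y)$. Then*

$$\sum_{m:\,x_m\in\mathcal D_0}\mathbb E\big[K^{\ell(x'_m)}f(x'_m)\big]\le O(p)\big(\chi+\rho K^{\ell^*}\big)\sum_{j:\,x_j\notin\mathcal D_0}K^{\ell(x_j)}.$$

**Proof.** Damage at $m$ requires hits at $m$ and at some non-optimal position $j$. For each pair, this has probability $O(p^2)$.

Suppose that $m$ is hit once and no other non-optimal position is hit. Then $q(x_m,x'_m)\ge1/18$, and elitism gives $\ell(x'_m)\le\ell(x_j)$. Summing over $m$, $j$ and the possible values of $x'_m$ gives the term with $\chi$.

Otherwise, a third mutation hits $m$ or a non-optimal position. By Lemma 3, this has probability $O(p^2\rho)$ for each pair, which gives the other term. □

### A.3 DIFFUSION OF OPTIMAL CELLS

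Let $P_s=e^{sL}$ be the transition kernel of the continuous-time walk on $\mathcal D_0$.

We use the following known estimates (Delmotte, 1999; see also Barlow & Hambly, 2009, Sections 2–3). Consider a connected graph of bounded degree, with symmetric jump rates bounded above and below on its edges. Suppose that its balls of radius $R$ have $\Theta(R^3)$ vertices and satisfy the Poincaré inequality with constant $O(R^2)$. Then there is $\alpha\in(0,1]$ such that, for $s\ge1$,

$$P_s(z,y)=O(s^{-3/2}),\qquad |P_s(z,y)-P_s(z',y)|=O\Big(\big(\mathrm{dist}(z,z')/\sqrt s\big)^\alpha s^{-3/2}\Big).\tag{2}$$

Moreover, for fixed $\varepsilon>0$, the displacement at time $s$ exceeds $s^{1/2+\varepsilon}$ with probability $s^{-\omega(1)}$.

The hypotheses on balls hold for $\mathbb N_0^3$ and are preserved by rough isometries (Coulhon & Saloff-Coste, 1995). The set $\mathcal D_0$ contains $(2r,2r,2r)+\mathbb N_0^3$. Any two of its points are joined through their coordinatewise maximum by a path of their $\ell^1$-distance. It is thus roughly isometric to $\mathbb N_0^3$, and the estimates apply. As in Barlow & Hambly (2009), the Hölder bound is used to obtain a pointwise limit.

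**Lemma 7.** *As $s\to\infty$, uniformly for $z\in\mathcal D_0$ with $|z|\le s^{1/4}$, we have $P_s\xi(z)=(\gamma+o(1))s^{-1/2}$. Moreover, the set $\{y:\min\{y_A+y_B,\,y_B+y_C\}\le s^{0.1}\}$ has probability $o(s^{-1/2})$ under $P_s(z,\cdot)$.*

**Proof.** The set in the second claim has $O(s^{0.8})$ points within distance $s^{0.6}$ of $z$. That claim thus follows from (2) and the displacement bound.

Write $q_e$ for the probability of a mutation step $e\in\mathbb Z^3$. The covariance matrix $\Sigma=\sum_eq_eee^\top$ has diagonal entries $4/9$ and other entries $-1/9$. A centered Gaussian vector with this covariance has correlations $-1/4$, so it lies in the positive octant with probability $\omega_3$. Given that one coordinate is zero, the other two have correlation $-1/3$ and are both positive with probability $\omega_2$.

Let $G_s$ be the density of $\mathcal N(0,s\Sigma)$ divided by $\omega_3$. Its derivatives of order $j\le4$ are $O(s^{-j/2}g_s)$, where $g_s(y)=s^{-3/2}e^{-|y|^2/(Cs)}$ for a constant $C$. We estimate the residual $R_s=(\partial_s-L)G_s$ at $y\in\mathcal D_0$ in three cases.

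- If all twelve steps stay in $\mathcal D_0$, Taylor expansion gives $R_s=O(s^{-2}g_s)$.
- Suppose that some step is missing and only coordinate $i$ is at most $3r$. The missing steps are then those with $e_i=-1$. Their sum $\sum q_ee$ is $-1/2$ times column $i$ of $\Sigma$. Since $\nabla G_s=-\Sigma^{-1}yG_s/s$, their first-order contribution is $y_iG_s/(2s)$. Hence $R_s=O(s^{-1}g_s)$.
- If two coordinates are at most $3r$, then $R_s=O(s^{-1/2}g_s)$.

The sums of $g_s$ over these three sets are $O(1)$, $O(s^{-1/2})$ and $O(s^{-1})$. Therefore $\|R_s\|_1=O(s^{-3/2})$ and $\|R_s\|_\infty=O(s^{-2})$. Duhamel's formula and (2) give

$$\big\|G_s-P_{s-\sqrt s}\,G_{\sqrt s}\big\|_\infty\le\int_{\sqrt s}^sO\Big(\min\{u^{-2},\,u^{-3/2}(s-u)^{-3/2}\}\Big)\,du=O(s^{-5/3}).$$

On $\mathcal D_0$, the function $G_{\sqrt s}$ has total mass $1+O(s^{-1/4})$ and first absolute moment $O(s^{1/4})$. By symmetry of the kernel and (2),

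$$P_{s-\sqrt s}\,G_{\sqrt s}(y)=P_{s-\sqrt s}(z,y)+O(s^{-3/2-\alpha/4}).$$

Also $\|G_s-G_{s-\sqrt s}\|_\infty=O(s^{-2})$. Thus, with $\alpha'=\min\{\alpha/4,1/6\}$, we have $P_s(z,y)=G_s(y)+O(s^{-3/2-\alpha'})$.

Sum this over the points with $y_A=r$ within distance $s^{1/2+\alpha'/4}$ of $z$. The errors total $o(s^{-1/2})$, and the main term is a Riemann sum. Hence $y_A=r$ has probability

$$(1+o(1))\frac{\omega_2}{\omega_3\sqrt{2\pi\cdot4s/9}}.$$

Multiplying by $2/9$, and bounding the contribution of $\mathcal E$ by the second claim, proves the first claim. □

**Lemma 8.** *There is a sequence $\varepsilon_M\to0$ such that w.h.p. every $x^k$ with $k\in[k_1..k_2]$ is typical, in the following sense:*

- *its last cell is optimal and $\rho_k\le\bar\rho$;*
- *$|h_k-\delta(t_k)|\le\varepsilon_M\delta(t_k)$;*
- *at most $\varepsilon_M\delta(t_k)M$ of its optimal cells satisfy $\min\{z_A+z_B,\,z_B+z_C\}\le\ln\ln M$.*

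**Proof.** We stop all processes if a conclusion of Lemma 4 fails. By Lemma 3, the first $2k_0$ cycles use $O(k_0)$ evaluations w.h.p. By Chernoff's and Markov's inequalities, w.h.p. all but a negligible fraction of the cells of $x^{2k_0}$ then have size $O((\ln M)^{0.1})$.

For $k\ge2k_0$ and $g:\mathcal D_0\to[0,1]$, define

$$s_k=\sum_{j=2k_0}^{k-1}\tau_j\nu_{h_j},\qquad u_k(g)=p\sum_{m:\,x^k_m\in\mathcal D_0}g(x^k_m).$$

Since $h_j\le c$, we have $s_k=\Theta((k-2k_0)/M)$.

Fix $s$, and follow $u_k(P_{s-s_k}g)$ while $s_k\le s$. By Lemma 5, the expected change at an optimal position cancels the change of $P_{s-s_k}$ up to $O(p\bar\rho)$. Each of the at most $\bar\rho/p$ other positions changes with probability $O(p)$. The increments of the process therefore have mean $O(p\bar\rho)$. By Lemma 3, their second moments are $O(p^2)$.

The total drift up to $k_2$ is negligible. By Doob's inequality, the martingale part exceeds $M^{-1/4}$ in absolute value with probability $O(M^{-1/2}\ln^2M)$. Take a union bound over the multiples $s$ of $M^{-1/4}$ up to $O(\ln^2M)$, and round each $s_k$ up to such a multiple. W.h.p., for all $k\in[2k_0..k_2]$, the difference $u_k(g)-u_{2k_0}(P_{s_k}g)$ is then negligible.

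Apply this to $g=\xi$ and to the indicator of the set in the third claim. For $k\ge M(\ln M)^{0.42}$, Lemma 7 gives $h_k=(c\gamma+o(1))s_k^{-1/2}$ and bounds the count in the third claim by $o(Ms_k^{-1/2})$. In particular, $\nu_{h_k}=\nu+o(1)$ for these $k$. Hence $s_k=(1+o(1))\nu t_k$ for $k\ge k_1$, which completes the proof. □

### A.4 PROOFS OF THEOREMS 1 AND 2

**Proof of Theorem 1.** Let $k^*$ be the first index with $x^{k^*}$ optimal. By optional stopping, the cycles before $k^*$ use $\mathbb E[t_{k^*}]/p$ evaluations in expectation. Their squared lengths have expected sum $O(M\ln M)$, so the last of them has expected length $o(M)$. Thus

$$\mathbb E[T]=\mathbb E[t_{k^*}]/p+o(M).\tag{3}$$

*Potential functions.* Put

$$H_1=-\theta\nu L+(1-\sigma)V,\qquad\beta=\langle\varphi,H_1\varphi\rangle=\theta(\Lambda-v)+(1-\sigma)v.$$

The vector $(H_1-\beta)\varphi$ is orthogonal to $\varphi$. By Lemma 2, some $\psi\in\ell^2(\mathcal D_1)$ therefore solves $(H-\Lambda)\psi=(H_1-\beta)\varphi$. Copy $\varphi$ and $\psi$ to $\mathcal D_2,\dots,\mathcal D_r$, and set them to zero on all other non-optimal cells. Writing $\delta=\delta(t)$, we have, uniformly on non-optimal cells,

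$$(-H+\delta H_1+\Lambda-\beta\delta)(\varphi+\delta\psi)=O(\delta^2).\tag{4}$$

Let $\zeta=1/6-\Lambda>0$ and $C_0=1/\min_S\varphi$. By (1), $\Lambda-V\le-\zeta+C_0\varphi$. Fix $\eta>0$ and define, on non-optimal cells,

$$f_t^\pm=\varphi+\delta\psi\pm\eta\delta,\qquad\Psi_\pm(t)=\Lambda t-2(\beta\pm C_0\eta)c\gamma\sqrt{t/\nu},\qquad F^\pm_t=e^{\Psi_\pm(t)}f_t^\pm.$$

Since $\Psi_\pm'=\Lambda-(\beta\pm C_0\eta)\delta$ and $H1=V$, Eq. (4) gives

$$\pm(-H+\delta H_1+\Psi_\pm')f_t^\pm=\eta\delta(\Lambda-V-C_0\varphi)+O(\delta^2)\le-\zeta\eta\delta+O(\delta^2).\tag{5}$$

For small $\delta$, we also have $f_t^+\ge\eta\delta/2$. Indeed, $\psi\ge-\eta/2$ outside a finite set, and $\varphi$ is positive on that set.

*Drift of one cell.* All processes below start at $k_1$ and are stopped at the first atypical $x^k$. We use only times $t_k\le10\ln M$, so $k\le k_2$, $\delta=o(1)$ and $\delta=\Omega(1/\sqrt{\ln M})$.

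Let $z=x^k_m$ be non-optimal, and let $f=f^\pm_{t_k}$. Lemmas 5 and 8 give

$$\mathbb E\big[f(x'_m);\ d(x'_m)=d(z)\big]-f(z)=\tau\big((-H+\delta H_1)f(z)+o(\delta)\big).\tag{6}$$

If $d_1(z)>0$, this uses only $a_y=1-O(\delta)$ for beneficial moves, because then $f(z)=O(\delta)$. Moreover, $\partial_tf_t^\pm=O(\delta^3)$. Combining (5) and (6), we obtain for large $M$

$$\pm\Big(\mathbb E\big[F^\pm_{t_{k+1}}(x'_m);\ d(x'_m)=d(z)\big]-F^\pm_{t_k}(z)\Big)\le-\tfrac12\zeta\eta\,\delta\,\tau\,e^{\Psi_\pm(t_k)}.\tag{7}$$

Let $t_\pm$ solve $\Psi_\pm(t_\pm)=\ln M\pm\eta\sqrt{\ln M}$. Then

$$t_\pm=\frac{\ln M}\Lambda+\Big(\frac{2\beta c\gamma}{\Lambda^{3/2}\sqrt\nu}+O(\eta)+o(1)\Big)\sqrt{\ln M}<10\ln M.\tag{8}$$

*Upper bound.* Let $K=\ln M$ and

$$Z_k=\sum_{m:\,x^k_m\notin\mathcal D_0}K^{\ell(x^k_m)}F^+_{t_k}(x^k_m).$$

Three contributions to $\mathbb E Z_{k+1}$ are not covered by (7). In units of $e^{\Psi_+(t_k)}\sum_{m:\,x^k_m\notin\mathcal D_0}K^{\ell(x^k_m)}$, they are bounded as follows.

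- Cells whose rank falls contribute $O(p/K)$.
- Non-optimal cells whose rank rises contribute $O(p\bar\rho K^{\ell^*})$, by Lemma 5.
- Newly damaged cells contribute $O(p)(\chi+\bar\rho K^{\ell^*})$, by Lemma 6.

Here $\chi=o(\delta)$. Since $\varphi\in\ell^2$, we have $f^+=o(1)$ on the non-optimal neighbors of cells with $z_B+z_C>\ln\ln M$. These cells thus contribute $o(h)$ to $\chi$, and there are only $o(\delta M)$ other optimal cells.

All three contributions are therefore $o(p\delta)$ and are absorbed by (7). So $Z_k$ is a nonnegative supermartingale, with $Z_{k_1}\le M\exp(O((\ln M)^{0.45}))$.

Suppose that the process has not been stopped and the architecture is still non-optimal when $t_k$ first reaches $t_+$. Then $Z_k\ge Me^{\eta\sqrt{\ln M}}\eta\delta/2$. By Markov's inequality, this has negligible probability. After any failure, Lemma 4 bounds the expected remaining time by $O(\ln M)$. Hence $\mathbb E[t_{k^*}]\le t_++o(1)$.

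*Lower bound.* Let $U_{k_1}$ contain the positions $m\le M-2$ that hold $(r-1,r,r)\in\mathcal D_1$ in all initial individuals and are not hit before cycle $k_1$. W.h.p. the cycles before $k_1$ use $O(k_1)$ evaluations. Initial cells and hits are independent across positions, so Chernoff's bound gives w.h.p.

$$|U_{k_1}|\ge M\exp(-O((\ln M)^{0.45})).$$

Put

$$U_{k+1}=\{m\in U_k:x^{k+1}_m\in\mathcal D_1\},\qquad W_k=\sum_{m\in U_k}F^-_{t_k}(x^k_m),\qquad \Delta=e^{-\Psi_-(t_k)}(W_{k+1}-W_k).$$

By (7), $\mathbb E\Delta=\Omega(p\delta|U_k|)$. Also $|\Delta|=O(Q\,\mathbf 1\{U_k\text{ is hit}\}+p|U_k|)$. For $0\le b\le1/\ln M$, Lemma 3 thus gives $\mathbb E[\Delta^2e^{b|\Delta|}]=O(p|U_k|)$. Since $b=o(\delta)$,

$$\mathbb E e^{-b\Delta}\le1-b\,\mathbb E\Delta+b^2\,\mathbb E[\Delta^2e^{b|\Delta|}]\le1.$$

Let $\Gamma=e^{\Psi_-(t_-)}\ln M$ and take $b=e^{\Psi_-(t_k)}/\Gamma$. It follows that $\exp(-W_k/\Gamma)$ is a supermartingale until $t_k$ reaches $t_-$.

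Its initial value is negligible w.h.p., because $W_{k_1}=\Omega(|U_{k_1}|)$ and $\Gamma=Me^{-\eta\sqrt{\ln M}}\ln M$. At an optimum, $U_k$ is empty and its value is $1$. Therefore $t_{k^*}\ge t_-$ w.h.p., and $\mathbb E[t_{k^*}]\ge t_--o(1)$.

Since $\eta$ is arbitrary, (3) and (8) prove the formula. Lemma 1 and $v>0$ give the gaps between the variants. □

**Proof of Theorem 2.** The specific rule entered the preceding proof only through the values $a_y$ of beneficial mutations in (6). For any outer rule, Lemma 5 gives $1-h\le a_y\le1$.

For the upper bound, take $\sigma=0$. Since $f^+>0$, we have $-a_yf^+\le-(1-h)f^+$, so (6) holds with "$\le$".

For the lower bound, take $\sigma=1$. Since $f^-\ge-O(\delta)$, we have $-a_yf^-\ge-f^--O(\delta^2)$, so (6) holds with "$\ge$".

These are the directions needed for (7), and the rest of the proof is unchanged. □

### A.5 PROOF OF THEOREM 3

**Proof of (a).** Fix $\varepsilon\in(0,1)$. Call a position *blocked* if both of the following hold:

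- all initial cells at that position have $z_A<r$;
- none of the first $\lfloor(1-\varepsilon)9\ln M/(2p)\rfloor$ offspring draws an operation that creates an A-type block there.

Such operations have total probability $1/9+2/18=2/9$ per hit. The positions are therefore blocked independently, each with probability $\Omega(M^{-1+\varepsilon})$. With probability $1-o(1)$, some position is blocked, and then none of these individuals is optimal. Since $\varepsilon$ is arbitrary, the claim follows.

**Proof of (b).** We first show that, for the deficit $(d_1,d_2,d_3)$, a mutation of any non-optimal cell other than the last is beneficial with probability at least $2/9$.

If $d_1>0$ or $z_B<r$, two additions are beneficial. Otherwise, adding an A-type block is beneficial and has probability $1/9$. Each of the types B and C contributes at least a further $1/18$. If the type has a spare block, turning it into an A-type block lowers $d_2$. If it has none, adding one lowers $d_3$ and preserves $d_1$ and $d_2$.

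Let $K=\ln M$ and $Y_k=\sum_{m:\,x^k_m\notin\mathcal D_0}K^{\ell(x^k_m)}$. Apply Lemma 5, and apply Lemma 6 with $f=1$ on non-optimal cells, so that $\chi=h$. For typical $x^k$,

$$\mathbb E Y_{k+1}\le\Big(1-\tfrac29\tau_k+O(p)\big(h_k+1/K+\bar\rho K^{\ell^*}\big)\Big)Y_k=\big(1-(\tfrac29-o(1))\tau_k\big)Y_k.$$

For small fixed $\varepsilon>0$, the process $e^{(2/9-\varepsilon)t_k}Y_k$ is thus a supermartingale from $k_1$ until the first atypical $x^k$. It starts at a value of at most $M^{1+o(1)}$. By Markov's inequality and Lemma 8, w.h.p.

$$t_{k^*}\le\frac{(1+\varepsilon)\ln M}{2/9-\varepsilon}+O(p).$$

By Lemma 4, failures contribute $o(1)$ to $\mathbb E[t_{k^*}]$. Since $\varepsilon$ is arbitrary, (3) gives the upper bound, and part (a) gives the matching lower bound. □
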